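# Error bound constants of dual gradient methods for optimal power flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global linear rate of the distributed dual gradient method is set by an error bound constant, whose available estimates involve Hoffman constants of unknown size. In this paper we study this constant for the DC optimal power flow problem. We show that it can be exponential: on a planar network with $M$ buses, unit reactances and small integer data, the primal error stays above $1/4$ for $2^{M-5}$ iterations. We then show that such loads are rare on every network. Suppose that the degrees and data are bounded, the limits lie on a fixed grid, and each load has a conditional density at most $1/\delta$. Then, with probability at least $1-\eta$, the problem is infeasible or its constant is $\mathcal O(M^5/(\delta\eta)^2)$. The dependence on $\delta\eta$ is exact. The proof rests on an error bound for random right-hand sides which holds for every constraint matrix, needs no smoothness of the objective, and is optimal up to a numerical factor.

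## 1 Introduction

Dual decomposition coordinates the agents of a network through prices. In DC optimal power flow (DC-OPF), each bus responds to nearby prices, and each price responds to the violation of its own constraint. The network is usually fixed, and the problem is solved many times as the loads change.

For smooth strongly convex costs, local linear convergence of dual ascent goes back to Luo and Tseng [2]. Necoara and Nedelcu [1] proved a global error bound for the dual problem and deduced a global linear rate for a distributed gradient method. Their constant, like those in [3, 4], contains Hoffman constants, which are not estimated. In their DC-OPF experiments the method had not reached the tolerance after $3\cdot10^5$ iterations on the three largest networks. This suggests a question: *how large is the error bound constant of a power network, and for how many loads is it large?*

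Polynomial bounds for first order methods are known for totally unimodular linear programs with bounded integer data [5], and for linear programs with small circuit imbalance [6]. Kirchhoff's voltage law destroys total unimodularity. Polynomial bounds are also known when the matrix is randomly perturbed [7] or random [8], which does not preserve a network. Perturbations of the bounds have been used to analyze the simplex method [9].

Quadratic growth under almost every linear perturbation is a known consequence of Alexandrov's theorem (see [10]). Generic regularity of optimal power flow was established in [11, 12], and its worst-case sensitivity was posed as a discrete optimization problem in [13]. These results give no convergence rate. To our knowledge, no bound polynomial in the network size was known for the error bound constant of DC-OPF on general networks, even for typical loads.

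*Contribution.* We prove the following results.

(i) The constant can be exponential in the number of buses, and both the dual gradient and the dual fast gradient method then need exponentially many iterations (Theorem 1).

(ii) For any constraint matrix and any closed strongly convex objective, a random right-hand side yields a global error bound with an explicit constant, optimal up to a numerical factor (Theorem 2). Neither the Hoffman constants nor the smoothness assumption of [1] appear.

(iii) For DC-OPF it suffices that the loads alone are random. The constant is then polynomial on every network (Theorem 3), and its dependence on the noise level and the failure probability cannot be improved (Theorem 4).

*Paper outline.* Section 2 introduces the model and the algorithms. Section 3 gives the exponential example. Section 4 treats random right-hand sides, and Section 5 treats DC-OPF with random loads. Section 6 discusses implementation.

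*Notations.* We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_W^2=x^TWx$. The distance in the latter norm is $\operatorname{dist}_W$. The projection onto $\mathbb D$ is $[\cdot]_{\mathbb D}$, and $e_j$ is the $j$th unit vector.

## 2 Problem formulation

We consider the problem
$$
f^*=\min_{z\in\mathbb R^n}\ f(z)=\sum_{i=1}^M f_i(z_i)\qquad\text{s.t.}\quad Az=b,\quad Cz\le c, \tag{1}
$$
with $p$ equalities and $q$ inequalities. We set $f^*=+\infty$ if it is infeasible, and otherwise denote its solution by $z^*$. Let $G$ stack $A$ and $C$, and let $g$ stack $b$ and $c$. We suppose that $G$ has no zero row.

**Assumption 1.** Each $f_i$ is closed, proper and $\sigma_i$-strongly convex. We put $\sigma_f=\min_i\sigma_i$.

This assumption is in force throughout. It allows $f_i$ to be nonsmooth and to contain local constraints. The next one is used only where stated.

**Assumption 2.** The function $f$ is finite and has an $L_f$-Lipschitz gradient.

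For $\lambda=(\nu,\mu)\in\mathbb D=\mathbb R^p\times\mathbb R^q_+$, define
$$
\mathcal L(z,\lambda)=f(z)+\langle\lambda,Gz-g\rangle,\qquad d(\lambda)=\min_z\mathcal L(z,\lambda),\qquad \Delta(\lambda)=f^*-d(\lambda).
$$
If $z(\lambda)$ is the minimizer, then $\nabla d(\lambda)=Gz(\lambda)-g$. Note that $d(0)=\min f$ does not depend on $g$. Let $\Lambda^*=\{\lambda\in\mathbb D:\Delta(\lambda)=0\}$. Since the constraints are linear, $\Lambda^*$ is nonempty when (1) is feasible and Assumption 2 holds.

Let $G_i$ be the $i$th block column of $G$. Let $W$ be diagonal, with $W_{jj}$ the sum of $\|G_i\|^2/\sigma_i$ over the blocks $i$ appearing in row $j$. The distributed descent lemma of [1] states that
$$
d(u)\ge d(\lambda)+\langle\nabla d(\lambda),u-\lambda\rangle-\tfrac12\|u-\lambda\|_W^2 .
$$
The right side is maximized over $u\in\mathbb D$ at $\lambda^+=[\lambda+W^{-1}\nabla d(\lambda)]_{\mathbb D}$. Its strong concavity and the concavity of $d$ give
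$$
d(\lambda^+)\ge d(u)+\tfrac12\|u-\lambda^+\|_W^2-\tfrac12\|u-\lambda\|_W^2\qquad\forall u\in\mathbb D. \tag{2}
$$

We study two algorithms from [1]. They start at $\lambda^0=0$ unless stated otherwise.

> **Algorithm (DG).** For $k\ge0$, set $\lambda^{k+1}=(\lambda^k)^+$.

> **Algorithm (DFG).** For $k\ge0$, set
> 1. $\hat\lambda^k=(\lambda^k)^+$;
> 2. $v^k=\big[\lambda^0+W^{-1}\sum_{t=0}^k\frac{t+1}{2}\nabla d(\lambda^t)\big]_{\mathbb D}$;
> 3. $\lambda^{k+1}=\frac{k+1}{k+3}\hat\lambda^k+\frac{2}{k+3}v^k$.

With $a_k=(k+1)(k+2)/4$, Theorem 2 of [14] in the norm $\|\cdot\|_W$ states that (DFG) satisfies
$$
a_k\,d(\hat\lambda^k)\ge\sum_{t=0}^k\tfrac{t+1}{2}\,\mathcal L(z(\lambda^t),u)-\tfrac12\|u-\lambda^0\|_W^2\qquad\forall u\in\mathbb D. \tag{3}
$$

Let $\mathcal S=\{\lambda\in\mathbb D:d(\lambda)\ge d(0)\}$. When $\Lambda^*\neq\emptyset$, we define the *error bound constant* $\kappa\in[0,\infty]$ as the least number such that
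$$
\operatorname{dist}_W^2(\lambda,\Lambda^*)\le2\kappa\,\Delta(\lambda)\qquad\forall\lambda\in\mathcal S. \tag{4}
$$
The next lemma is standard (see [4]). Part (a) is the error bound in the form used in [1].

**Lemma 1.** *Suppose that $\kappa<\infty$, and let $\lambda\in\mathcal S$. Then:*

*(a) $\operatorname{dist}_W(\lambda,\Lambda^*)\le2(1+\kappa)\|\lambda^+-\lambda\|_W$.*

*(b) $\Delta(\lambda^+)\le\big(1-\frac1{2+4\kappa}\big)\Delta(\lambda)$.*

*(c) Algorithm (DFG) started at $\lambda$ satisfies $\Delta(\hat\lambda^k)\le4\kappa\,\Delta(\lambda)/(k+1)^2$.*

*(d) $\|z(\lambda)-z^*\|^2\le2\Delta(\lambda)/\sigma_f$.*

*Proof.* Taking $u=\lambda$ in (2) shows that $\lambda^+\in\mathcal S$. Let $\bar\lambda$ be the point of $\Lambda^*$ nearest to $\lambda$. Let $D$ and $D_+$ be the distances of $\lambda$ and $\lambda^+$ to $\Lambda^*$.

Taking $u=\bar\lambda$ in (2) gives $2\Delta(\lambda^+)+D_+^2\le D^2$. By (4), $(1+\kappa)D_+^2\le\kappa D^2$, so $D_+\le(1-\frac{1}{2(1+\kappa)})D$. Now (a) follows from $D\le D_++\|\lambda^+-\lambda\|_W$.

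Taking $u=\lambda+t(\bar\lambda-\lambda)$ in (2) gives $\Delta(\lambda^+)\le(1-t+\kappa t^2)\Delta(\lambda)$. The choice $t=1/(1+2\kappa)$ proves (b).

Part (c) follows from (3) with $u=\bar\lambda$, together with (4) and $\mathcal L(\cdot,\bar\lambda)\ge f^*$. Part (d) follows from the strong convexity of $\mathcal L(\cdot,\lambda)$ and $\mathcal L(z^*,\lambda)\le f^*$. ∎

For smooth costs we will also use the following inequality.

**Lemma 2.** *Let Assumption 2 hold, let $\lambda^*\in\Lambda^*$, and put $s=c-Cz^*$. Then*
$$
\Delta(\lambda)\ge\frac1{2L_f}\|G^T(\lambda-\lambda^*)\|^2+\langle s,\mu\rangle\qquad\forall\lambda\in\mathbb D .
$$

*Proof.* We have $\mathcal L(z^*,\lambda)=f^*-\langle s,\mu\rangle$ and $\nabla_z\mathcal L(z^*,\lambda)=G^T(\lambda-\lambda^*)$. Bound $d(\lambda)$ by the value of $\mathcal L(\cdot,\lambda)$ after one gradient step from $z^*$ with step size $1/L_f$. ∎

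### 2.1 DC optimal power flow

We use the model of [1]. The network has $M$ buses, line–bus incidence matrix $E$, and a positive diagonal matrix $R$ of inverse reactances. Bus $i$ has an angle $\theta_i$, a load $P_i^d$, and at most one generator, with output $P_i$. The matrix $A^g$ assigns generators to buses. With $z=(\theta,P)$, the constraints are
$$
E^TRE\,\theta-A^gP=-P^d,\qquad
\underline\varphi\le E\theta\le\overline\varphi,\qquad
\underline\theta\le\theta\le\overline\theta,\qquad
\underline P\le P\le\overline P. \tag{5}
$$
Line limits are written as limits on angle differences, and all limits are finite. Thus $p=M$ and $n\le2M$. The multiplier $\nu_i$ is the price at bus $i$.

## 3 An exponential error bound constant

It is classical that congestion in a three-bus loop can push a price above every marginal cost [15]. We chain such loops so that the price doubles at each one.

Fix $N\ge2$. The buses are $0,1,\dots,N$ and $1',\dots,N'$, so $M=2N+1$. For $1\le i\le N$, the buses $i-1$, $i$, $i'$ form a triangle, and we call the line $(i',i)$ *critical*. The network is planar and has maximum degree four. The data are as follows.

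- All reactances equal $1$. The generators are at $0,1',\dots,N'$, with outputs in $[0,4]$.
- The loads are $P_0^d=3$, $P_i^d=2$ for $0<i<N$, $P_N^d=1$, and $P_{i'}^d=0$.
- Flows on critical lines lie in $[-1,1]$. All other flows and all angles lie in $[-3,3]$.

Let $z^\circ$ have $\theta_i=0$ for $0\le i\le N$, $\theta_{i'}=1$ for $1\le i\le N$, and all outputs equal to $2$. Let $z^{\rm ref}$ agree with $z^\circ$ except that $P_0=1$. The cost is $f(z)=\frac12\|z-z^{\rm ref}\|^2$.

**Theorem 1.** *This instance is strictly feasible and has $\kappa\ge4^N=2^{M-1}$. The inequalities*
$$
\Delta(\lambda)\ge\tfrac3{32},\qquad\|z(\lambda)-z^*\|\ge\tfrac14 \tag{6}
$$
*hold at the iterates $\lambda^k$ of (DG) for all $k\le4^{N-2}$, and at the iterates $\hat\lambda^k$ of (DFG) for all $k<2^{N-2}$.*

*Proof.* Multiply the balance equation of bus $i$ by $2^i$ and sum over $i=0,\dots,N$. Triangle $i$ contributes
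$$
2^{i-1}(2\theta_{i-1}-\theta_i-\theta_{i'})+2^i(2\theta_i-\theta_{i-1}-\theta_{i'})=-3\cdot2^{i-1}(\theta_{i'}-\theta_i).
$$
Hence, for any loads, the balance equations imply
$$
P_0=\sum_{i=0}^N2^iP_i^d-3\sum_{i=1}^N2^{i-1}(\theta_{i'}-\theta_i). \tag{7}
$$
For our loads and limits this gives $P_0\ge(3\cdot2^N-1)-3(2^N-1)=2$. Since $z^\circ$ is feasible, we obtain $z^*=z^\circ$ and $f^*=\frac12$. Also $d(0)=0$.

At $z^\circ$ the upper limits of the critical lines are active, and every other limit has slack at least $2$. To find a strictly feasible point, set $\theta_N=0$ and $\theta_{i'}-\theta_i=1-\varepsilon$. Solve the balance equations at $N,\dots,1$ successively for $\theta_{N-1},\dots,\theta_0$, and let the generators balance their own buses. For small $\varepsilon>0$ all limits are strict.

Next, define a direction $w$ with components
$$
\theta_0=-1,\qquad\theta_i=\theta_{i'}=-2^{-i}\ \ (i\ge1),\qquad P_0=-1,\qquad P_{i'}=2^{-i}.
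$$
Direct substitution gives $Aw=2^{-N}e_N$ and $\|w\|^2\le3$. The entries of $Cw$ vanish on the critical lines and have absolute value at most $1$ elsewhere. Thus $Cw\le s/2$, where $s=c-Cz^\circ$. Since $z(\lambda)=z^{\rm ref}-G^T\lambda$,
$$
\langle z(\lambda)-z^\circ,w\rangle=1-2^{-N}\nu_N-\langle\mu,Cw\rangle. \tag{8}
$$
For $\lambda^*\in\Lambda^*$, complementarity and (8) give $\nu_N^*=2^N$. Since $W\succeq I$, inequality (4) at $\lambda=0$ yields $\kappa\ge4^N$.

Now let $\lambda\in\mathcal S$ satisfy $\|\lambda\|_W\le2^{N-2}$. By Lemma 2, $\langle\mu,Cw\rangle\le\Delta(\lambda)/2\le\frac14$. The right side of (8) is therefore at least $\frac12$, so $\|z(\lambda)-z^*\|\ge1/(2\sqrt3)>\frac14$. Moreover, $z^\circ+w/4$ satisfies all limits, and hence
$$
d(\lambda)\le\mathcal L(z^\circ+w/4,\lambda)\le\tfrac12-\tfrac14+\tfrac3{32}+\tfrac1{16}=f^*-\tfrac3{32}.
$$
Thus (6) holds at $\lambda$.

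It remains to bound the iterates. For any feasible instance, (2) with $u=0$ gives
$$
\|\lambda^+\|_W^2\le\|\lambda\|_W^2+2\Delta(0). \tag{9}
$$
Here $2\Delta(0)=1$. So the iterates of (DG), which lie in $\mathcal S$, satisfy $\|\lambda^k\|_W^2\le k$.

For (DFG), taking $u=0$ in (3) gives $\hat\lambda^k\in\mathcal S$. Since $v^k$ is a projection onto a cone, $\langle v^k,\sum_t\frac{t+1}2\nabla d(\lambda^t)\rangle=\|v^k\|_W^2$. Taking $u=v^k$ in (3) therefore gives $\|v^k\|_W^2\le2a_k\Delta(0)\le(k+1)^2$. Induction using step 3 and (9) now gives $\|\hat\lambda^k\|_W\le k+1$. ∎

## 4 Error bound property for random right-hand sides

We return to the general problem (1). Let $J$ be a set of $m\ge1$ rows, and keep all data other than $g_J$ fixed.

**Assumption 3.** For each $j\in J$, the conditional distribution of $g_j$ given the other entries of $g$ has a density bounded by $1/\delta$.

The entries may be correlated, and their means are arbitrary.

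We first study the optimal value along one coordinate. Conditioning on the other coordinates is the device used in isolation lemmas for discrete optimization [16]. The proof of the next lemma is a one-dimensional form of the sliding paraboloid argument from elliptic regularity theory [17].

Let $\psi:\mathbb R\to[0,\infty]$ be closed and convex. Fix $\Omega>0$ and put $U=\{\psi\le\Omega\}$. We call $x$ *$r$-regular* if $[x-r,x+r]\subset U$, the function $\psi$ is differentiable at $x$, and
$$
\psi(x+h)\le\psi(x)+\psi'(x)h+\frac{\Omega}{r^2}h^2\qquad\text{for }|h|\le r. \tag{10}
$$
An $r$-regular point is also $r'$-regular for $0<r'<r$.

**Lemma 3.** *The points of $U$ which are not $r$-regular have Lebesgue measure at most $4r$.*

*Proof.* The set $U$ is a closed interval on which $\psi$ is continuous. It suffices to prove the bound inside each compact interval $I=[\alpha,\beta]\subset U$ of length greater than $4r$.

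For $y\in[\alpha+2r,\beta-2r]$, choose a maximizer $x=x(y)$ of $\psi(x)-\Omega(x-y)^2/r^2$ over $I$. Comparison with the point $y$ gives $|x-y|\le r$, so $[x-r,x+r]\subset I$. Maximality then gives
$$
\psi(x+h)\le\psi(x)+\frac{2\Omega}{r^2}(x-y)h+\frac{\Omega}{r^2}h^2\qquad\text{for }|h|\le r.
$$
By convexity, $\psi$ is differentiable at $x$. Hence $x$ is $r$-regular, and
$$
y=x-\frac{r^2}{2\Omega}\psi'(x).
$$

Take two such pairs $(x,y)$ and $(\tilde x,\tilde y)$. Adding their maximality inequalities gives $(x-\tilde x)(y-\tilde y)\ge0$. Monotonicity of $\psi'$ gives $(x-\tilde x)(y-\tilde y)\le(x-\tilde x)^2$.

Thus $x\mapsto y$ is a $1$-Lipschitz map from a set of $r$-regular points of $I$ onto $[\alpha+2r,\beta-2r]$. Such a map cannot increase outer measure. The $r$-regular points form a Borel set, so those in $I$ have measure at least $\beta-\alpha-4r$. ∎

We can now prove the error bound for the multipliers of the random rows.

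**Theorem 2.** *Let Assumptions 1 and 3 hold, and fix $\Omega>0$ and $\eta\in(0,1)$. With probability at least $1-\eta$, either $f^*>d(0)+\Omega$, or there is $\bar\lambda_J\in\mathbb R^J$ such that*
$$
\|\lambda_J-\bar\lambda_J\|^2\le K\,\Delta(\lambda)\quad\forall\lambda\in\mathcal S,\qquad K=\frac{256\,\Omega\,m^2}{\delta^2\eta^2}. \tag{11}
$$
*In the second case, every $\lambda^*\in\Lambda^*$ has $\lambda_J^*=\bar\lambda_J$.*

*Proof.* Let $\phi(g)$ be the optimal value of (1) minus $d(0)$. This function is nonnegative and convex. It is closed because $f$ has compact sublevel sets. Let $\mathcal E$ be the event $\phi(g)\le\Omega$.

For $j\in J$, restrict $\phi$ to the $j$th coordinate line through $g$. Let $r_j$ be the supremum of those $r$ for which $g_j$ is $r$-regular, with $r_j=0$ if there is none. This is a Borel function of $g$, since (10) can be tested at rational $h$. Lemma 3 and Assumption 3 give
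$$
\mathbb P(\mathcal E,\ r_j<r)\le4r/\delta .
$$
Put $Y_j=r_j^{-2}$ on $\mathcal E$ and $Y_j=0$ elsewhere. Then $\mathbb P(Y_j>y)\le4/(\delta\sqrt y)$. For any $T>0$, Markov's inequality gives
$$
\mathbb P\Big(\sum_{j\in J}Y_j>T\Big)\le\frac1T\sum_{j\in J}\mathbb E\min(Y_j,T)\le\frac mT\int_0^T\frac{4\,dy}{\delta\sqrt y}=\frac{8m}{\delta\sqrt T}.
$$
This equals $\eta$ for $T=64m^2/(\delta\eta)^2$.

Suppose now that $\mathcal E$ holds and $\sum_jr_j^{-2}\le T$. Then each $r_j$ is positive, and we can set $\bar\lambda_j=-\partial\phi(g)/\partial g_j$. Fix $\lambda\in\mathcal S$, so that $\Delta(\lambda)\le\Omega$, and let $0<r<r_j$. Weak duality for the right-hand side $g+he_j$ reads
$$
d(\lambda)\le d(0)+\phi(g+he_j)+\lambda_jh.
$$
Combining this with (10), we obtain
$$
\Delta(\lambda)\ge(\bar\lambda_j-\lambda_j)h-\frac{\Omega}{r^2}h^2\qquad\text{for }|h|\le r.
$$
If $|\lambda_j-\bar\lambda_j|>2\Omega/r$, one of the choices $h=\pm r$ gives $\Delta(\lambda)>\Omega$, which is impossible. Hence $h=(\bar\lambda_j-\lambda_j)r^2/(2\Omega)$ is allowed, and it gives
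$$
(\lambda_j-\bar\lambda_j)^2\le4\Omega\,\Delta(\lambda)/r^2 .
$$
Letting $r\uparrow r_j$ and summing over $j$ proves (11), with $K=4\Omega T$. The last assertion is (11) at $\lambda^*$. ∎

When every row is random, nothing else is needed for global linear convergence.

**Corollary 1.** *If $J$ contains all rows, then with probability at least $1-\eta$, either $f^*>d(0)+\Omega$, or $\Lambda^*$ is a single point and $\kappa\le\|W\|K/2$. In particular, under Assumption 1 alone, (DG) converges globally and linearly for Lebesgue-almost every $g$ for which (1) is feasible.*

*Proof.* In the preceding proof all $r_j$ are positive, so $g$ is interior to the domain of $\phi$. Thus $\phi$ has a subgradient $-\lambda^*$ at $g$. Since $\phi$ is nonincreasing in $c$, we have $\lambda^*\in\mathbb D$. The subgradient inequality at $Gz$ gives $f(z)\ge f^*-\langle\lambda^*,Gz-g\rangle$ for every $z$. Hence $\lambda^*\in\Lambda^*$, and (11) gives the first assertion.

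For the second, take $g$ uniform on any cube, let $\eta\to0$ and then $\Omega\to\infty$, and apply Lemma 1. ∎

**Remark 1.** The constant $K$ is optimal in all four parameters: for $\eta\le\frac12$, the number $256$ cannot be replaced by one smaller than $1$.

To see this, let $f(z)=\Omega z^2$ on $\mathbb R$ and $\varepsilon=2\delta\eta/m$. Impose $\varepsilon z\le c_j$ for $j=1,\dots,m$, with independent $c_j$ uniform on $[-\varepsilon,\delta-\varepsilon]$. Then $f^*\le d(0)+\Omega$ always holds. We have $z^*<0$ with probability at least $1-e^{-2\eta}>\eta$. In that case, almost surely exactly one row is active, and its multiplier is $2\Omega|z^*|/\varepsilon$. Therefore
$$
\frac{\|\lambda^*\|^2}{\Delta(0)}=\frac{4\Omega}{\varepsilon^2}=\frac{\Omega m^2}{\delta^2\eta^2}.
$$

## 5 Linear convergence for DC-OPF with random loads

In a power network the limits are fixed and only the loads vary. Theorem 2 then controls the prices $\nu$, but not the multipliers $\mu$, which need not be unique. The structure of the limits supplies the missing estimate.

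### 5.1 Error bound for the multipliers of the limits

Each row of $C$ in (5) has the form $e_i-e_j$ or $\pm e_i$. After adding a ground node, $C^T$ is therefore the incidence matrix of a directed graph on $n+1$ nodes, with the ground row deleted. We regard $\mu$ as a flow on this graph. The next proof uses a sign-preserving decomposition, as is usual in proximity theorems (see [6]).

**Lemma 4.** *Let Assumption 2 hold for a feasible instance of (5) whose limits are integer multiples of $\gamma>0$. Let $(\nu^*,\mu^*)\in\Lambda^*$ and $s=c-Cz^*$. For every $\mu\ge0$ there is $\bar\mu$ such that $(\nu^*,\bar\mu)\in\Lambda^*$ and*
$$
\|\mu-\bar\mu\|\le(n+1)\Big(\|C^T(\mu-\mu^*)\|+\frac{\langle s,\mu\rangle}{\gamma}\Big).
$$

*Proof.* Reverse the arcs on which $\mu-\mu^*$ is negative, and apply the flow decomposition theorem [18, Theorem 3.5]. This gives
$$
\mu-\mu^*=\sum_t\omega_t\chi_t,\qquad\omega_t>0.
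$$
Each $\chi_t\in\{0,\pm1\}^q$ is a simple path or cycle whose nonzero entries have the same signs as those of $\mu-\mu^*$. In particular, $\|\chi_t\|\le\sqrt{n+1}$.

The paths join nodes with imbalances of opposite signs. Their total weight is half the total absolute imbalance, including that of the ground node. It is therefore at most
$$
\|C^T(\mu-\mu^*)\|_1\le\sqrt n\,\|C^T(\mu-\mu^*)\|.
$$

A negative entry of $\chi_t$ occurs only where $\mu^*$ is positive, and there $s$ vanishes. Hence $\langle s,\chi_t\rangle\ge0$ for all $t$, and
$$
\sum_t\omega_t\langle s,\chi_t\rangle=\langle s,\mu\rangle .
$$
For a cycle we have $C^T\chi_t=0$, so $\langle s,\chi_t\rangle=\langle c,\chi_t\rangle$. This number is either zero or at least $\gamma$. Thus the cycles for which it is positive have total weight at most $\langle s,\mu\rangle/\gamma$.

Obtain $\bar\mu$ by adding to $\mu^*$ the weighted cycles with $\langle c,\chi_t\rangle=0$. Each entry of $\bar\mu$ lies between the corresponding entries of $\mu^*$ and $\mu$, so $\bar\mu\ge0$. Also $C^T\bar\mu=C^T\mu^*$ and $\langle c,\bar\mu\rangle=\langle c,\mu^*\rangle$, so $(\nu^*,\bar\mu)\in\Lambda^*$. The difference $\mu-\bar\mu$ consists of the paths and the remaining cycles, and the triangle inequality finishes the proof. ∎

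### 5.2 Convergence rates

Let $\Omega>0$ be an upper bound for $f-\min f$ on the box defined by the angle and generator limits. Then $\Delta(0)\le\Omega$ for every feasible load.

**Theorem 3.** *Consider DC-OPF on any network, under Assumptions 1 and 2, with limits that are integer multiples of $\gamma$. Let the $M$ loads satisfy Assumption 3, and let $\eta\in(0,1)$. With probability at least $1-\eta$, either the problem is infeasible, or*
$$
\kappa\le\bar\kappa:=\frac92\,\|W\|\,M^2\left(\frac{16(1+\|A\|)M\sqrt\Omega}{\delta\eta}+\sqrt{2L_f}+\frac{\sqrt\Omega}{\gamma}\right)^2. \tag{12}
$$
*In the second case, simultaneously for all $\epsilon\in(0,1)$, a multiplier with*
$$
\Delta(\lambda)\le\epsilon\,\Delta(0),\qquad\|z(\lambda)-z^*\|^2\le2\epsilon\,\Delta(0)/\sigma_f
$$
*is obtained:*

*(a) by (DG), in $\lceil(2+4\bar\kappa)\ln(1/\epsilon)\rceil$ iterations;*

*(b) by (DFG), restarted from its last $\hat\lambda$ every $\lceil\sqrt{8\bar\kappa}\,\rceil$ iterations, in $\lceil\sqrt{8\bar\kappa}\,\rceil\lceil\log_2(1/\epsilon)\rceil$ iterations.*

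*Proof.* Apply Theorem 2 to the balance equations. Outside an event of probability at most $\eta$, a feasible instance satisfies
$$
\|\nu-\nu^*\|\le\sqrt{K\Delta(\lambda)}\quad\forall\lambda\in\mathcal S,\qquad\sqrt K=\frac{16M\sqrt\Omega}{\delta\eta},
$$
where $(\nu^*,\mu^*)$ is any point of $\Lambda^*$. For $\lambda\in\mathcal S$, Lemma 2 gives
$$
\|C^T(\mu-\mu^*)\|\le\|A\|\,\|\nu-\nu^*\|+\sqrt{2L_f\Delta(\lambda)},\qquad
\langle s,\mu\rangle\le\Delta(\lambda)\le\sqrt{\Omega\Delta(\lambda)}.
$$
Choose $\bar\mu$ by Lemma 4. Since $n+1\le3M$,
$$
\|\lambda-(\nu^*,\bar\mu)\|\le3M\Big((1+\|A\|)\sqrt K+\sqrt{2L_f}+\frac{\sqrt\Omega}{\gamma}\Big)\sqrt{\Delta(\lambda)}.
$$
This proves (12). The iteration bounds follow from Lemma 1, since each run of (DFG) at least halves $\Delta$. ∎

Suppose that the degrees, inverse reactances, limits, local cost ranges, $L_f$, $1/\sigma_f$ and $1/\gamma$ are bounded, and that $\delta\le1$. Then $\|A\|$ and $\|W\|$ are bounded and $\Omega=\mathcal O(M)$. The two iteration bounds become
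$$
\mathcal O\!\left(\frac{M^5}{\delta^2\eta^2}\log\frac1\epsilon\right)
\qquad\text{and}\qquad
\mathcal O\!\left(\frac{M^{5/2}}{\delta\eta}\log\frac1\epsilon\right).
$$
This class includes the networks of Section 3. Those same networks show that the factor $(\delta\eta)^{-2}$ is necessary.

**Theorem 4.** *In the instance of Section 3, add to every load an independent variable uniform on $[-\delta/2,\delta/2]$, where $2^{-N}\le\delta\le N^{-3/2}/16$. Put $\eta=2^{-N}/(16\delta)$. With probability at least $\eta$, the problem is feasible and*
$$
\kappa\ge\frac{4^N}{6}=\frac1{1536\,\delta^2\eta^2}.
$$
*On this event, the price at bus $N$ computed by (DG) is below half its optimal value for all $k<4^N/21$.*

*Proof.* Denote the perturbations by $\xi_i$ and $\xi_{i'}$, and put $Z=\sum_{i=0}^N2^i\xi_i$. The density of $Z$ is symmetric, log-concave and supported in $[-2^N\delta,2^N\delta]$. Hence $|Z|\le1/16$ with probability at least $\eta$. Assume that this event occurs.

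Set $x_1=(Z-\xi_0)/2$ and $x_{i+1}=(x_i-\xi_i)/2$. Then $x_{N+1}=0$, and induction gives $|x_i-2^{-i}Z|\le\delta/2$. Define a displacement $y$ with components
$$
\theta_0=Z,\qquad\theta_i=\theta_{i'}=\theta_{i-1}-x_i\ \ (i\ge1),\qquad P_0=Z,\qquad P_{i'}=\xi_{i'}-x_i.
$$
The point $z^\circ+y$ satisfies the perturbed balance equations, and its critical flows equal $1$. The vector $y+Zw$ has at most $3N$ nonzero entries, each of absolute value at most $N\delta$. Therefore
$$
\|y\|\le\sqrt3\,(|Z|+N^{3/2}\delta)\le\sqrt3/8.
$$
Thus $z^\circ+y$ is feasible. By (7), it has the least feasible value of $P_0$.

Since $f(z)=\frac12+(P_0-2)+\frac12\|z-z^\circ\|^2$, it follows that $\|z^*-z^\circ\|\le\sqrt3/8$. In particular, $\Delta(0)<1$, and only critical lines can be at their limits. Identity (8), which holds for any loads, now gives
$$
\nu_N^*=2^N\big(1-\langle z^*-z^\circ,w\rangle\big)\ge\tfrac58\,2^N .
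$$
Inequality (4) at $\lambda=0$ yields $\kappa\ge\frac{25}{128}4^N\ge4^N/6$. Finally, (9) gives $|\nu_N^k|\le\sqrt{2k}$, which is less than $\frac5{16}2^N$ for $k<4^N/21$. ∎

**Remark 2.** (i) Noise at the generator buses alone is not enough. If $\xi_1=\dots=\xi_N=0$ in the last proof, then $|Z|\le1/16$ always holds, so $\kappa$ is always exponential.

(ii) Some dependence on $\gamma$ is unavoidable. Let two parallel lines have upper limits differing by $\gamma$, and let the tighter one have optimal multiplier $t>0$. Moving this multiplier to the other line costs $\gamma t$ in dual value and leads to a point at Euclidean distance at least $t$ from $\Lambda^*$. Hence $\kappa\ge t\min_jW_{jj}/(2\gamma)$ whenever $\gamma t\le\Delta(0)$.

(iii) We do not claim that the power of $M$ in (12) is optimal.

## 6 Distributed implementation

Theorem 3 concerns the instance defined by the actual loads. The algorithms add no noise, and their steps use only the exchanges between neighbors described in [1]. Algorithm (DG) does not need to know $\delta$, $\eta$ or $\bar\kappa$.

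For (DFG), the restart period can be fixed before the loads are known. The number $\Omega$ is a sum of local cost ranges, $\|W\|$ is a maximum of local quantities, and
$$
\|A\|\le1+2\max_i\sum_{l\ni i}R_{ll}.
$$
No Hoffman constant has to be estimated, and no global test is needed during the iterations.

In the experiments of [1], the angle and generator limits are kept inside the local subproblems. Theorem 3 covers this variant as well. Its dual function is the partial maximum of $d$ over the multipliers of those limits, and its value at zero is at least $d(0)$. A point of its initial superlevel set therefore extends to a point of $\mathcal S$ with the same dual gap. Deleting the added coordinates does not increase the Euclidean distance to the optimal set. Thus (12) remains valid, with the matrix $W$ of the variant.

For this variant, costs that are sums of scalar functions need to be smooth only on their boxes, since they can be extended outside by quadratics. This includes the quadratic and logarithmic generator costs used in [1].
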